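# How Many Design Points Are Needed to Estimate the Index of a Monotone Single Index Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a monotone single index model is observed repeatedly at finitely many predictor values, its index is only set identified. We determine how accurately the index can be estimated from $n$ observations taken at no more than $m$ distinct points of the unit ball. The dimension $d\ge2$ is fixed and the responses follow an exponential family. The link is bounded and has slope bounded away from zero, but need not be continuous. For all $m\le n$ larger than a constant, the minimax rate is $n^{-1/2}+(nm)^{-1/3}+m^{-2}$ for the best fixed design, and $n^{-1/2}+m^{-2}\{\log(1+n^{1/2}m^{-5/2})\}^{-1/2}$ for the best randomized design. The number of distinct points needed for the parametric rate is therefore of order $n^{1/2}$ for fixed designs and $n^{1/3}$ for randomized designs. We show that it is $n^{1/(4K-1)}$, up to logarithmic factors, for designs with a fixed number $K$ of stages, and of order $\log n/\log\log n$ for sequential designs. The lower bounds hold for every placement of the points and every allocation of the replicates.

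AMS (2000) subject classification. Primary 62G08; Secondary 62K05, 62C20.

Keywords and phrases. Minimax rate, Optimal design, Randomization, Repeated measurements, Set identifiability, Single index model.

## 1 Introduction

In a generalized linear model, the regression vector can be estimated at rate $n^{-1/2}$ from a handful of predictor values, each measured many times. Many experiments are run in this way, because preparing a new dose or mixture costs more than measuring an existing one again. The monotone single index model $E(Y\mid x)=f_0(\alpha_0^Tx)$ replaces the known link by an unknown increasing function. One would like to know what this robustness costs in such an experiment.

Existing theory describes two extremes. When the $n$ predictors are drawn from a density, the least squares estimator converges at least at rate $n^{-1/3}$ (Balabdaoui, Durot and Jankowski, 2019). Rank and score estimators of $\alpha_0$ attain $n^{-1/2}$ under regularity conditions (Sherman, 1993; Balabdaoui, Groeneboom and Hendrickx, 2019).

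At the other extreme, Balabdaoui, Durot and Jankowski (2021) keep $m$ design points fixed and let the number of replicates grow. They show that $\alpha_0$ is identified only up to a set, which eventually contains every maximum likelihood estimator. In their simulations this estimator nevertheless loses little against the correctly specified parametric one. Set identification with discrete regressors is also studied in econometrics; see Khan et al. (2026). These results do not say how the attainable accuracy depends on both $n$ and $m$, or where the points should be placed.

Our main contribution is to answer these questions in fixed dimension, for bounded links with slope bounded away from zero and design points that can be chosen freely in a ball. We find the minimax rate over all designs and estimators, up to constants for fixed and for randomized designs, and up to logarithmic factors for $K$-stage designs. For sequential designs we find the order of the number of points needed for the parametric rate. The resulting thresholds are as follows.

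| Design | Distinct points needed for the rate $n^{-1/2}$ |
|---|---|
| fixed | order $n^{1/2}$ |
| randomized, one stage | order $n^{1/3}$ |
| $K\ge2$ stages | $n^{1/(4K-1)}$, up to logarithmic factors |
| sequential | order $\log n/\log\log n$ |

Thus randomization alone improves the rate by a power of $n$ over a range of values of $m$. It also makes consistent estimation possible with a bounded number of design points, which no fixed design can do uniformly over the model.

Several ideas used here have precedents. The scale $m^{-2}$ reflects Cover's (1967) count of the linearly inducible orderings of $m$ points. For an oracle that reports only noiseless rankings, Pan et al. (2026, Proposition 8) give a lower bound corresponding to accuracy $m^{-2K}$ after $K$ rounds. Counting orderings is not enough in our setting, because responses carry more information than their ranks.

For links with a Hölder continuous, nonvanishing derivative, $d+1$ noiseless evaluations recover the direction to any accuracy (Mayer et al., 2015). We make no such smoothness assumption. Wu (1981) gave a minimax argument for randomized designs. Close pairs of random design points are known to improve rates in variance estimation; compare Wang et al. (2008) with Shen et al. (2020). Our lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Their new ingredient is a multiscale deformation of the inverse link that works against arbitrary designs, including adaptive ones.

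Section 2 describes the model and the classes of designs. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 The Model and the Designs

*2.1. The Model.* Let $(P_\mu)$ be a regular one-parameter natural exponential family with fixed dispersion, parametrized by its mean. The Gaussian, Bernoulli and Poisson families are examples. Let $I$ be a compact interval in the open range of means, and let $d\ge2$. A response at a point $x$ of the unit ball of $\mathbb R^d$ has, given everything that precedes it, the distribution $P_\mu$ with

$$\mu=f_0(\alpha_0^Tx),\qquad \alpha_0\in\mathcal S^{d-1},\quad f_0\in\mathcal F. \tag{2.1}$$

Here $\mathcal S^{d-1}$ is the unit sphere and, for a fixed $0<\kappa<|I|/2$,

$$\mathcal F=\{f:[-1,1]\to I\ :\ f(t)-f(t')\ge\kappa(t-t')\text{ for all }t>t'\}. \tag{2.2}$$

Some lower bound on the growth of $f_0$ is needed, since a constant link carries no information about $\alpha_0$. If $f_0\in\mathcal F$ were known, the $d$ coordinate vectors would suffice as design points for the rate $n^{-1/2}$.

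*2.2. Designs and Their Accuracy.* A design takes at most $n$ observations, at no more than $m$ distinct points in total. The numbers of replicates are arbitrary.

**Fixed design:** The points and the numbers of replicates are non-random.

**$K$-stage design:** At the start of each of $K$ stages, the points and replicates for that stage are chosen using the earlier responses and external randomness. Earlier points may be reused. A one-stage design is called *randomized*.

**Sequential design:** The position of each observation is chosen using all earlier responses and external randomness.

The pair $(f_0,\alpha_0)$ is fixed before any randomization, and probabilities include the randomization. Fix $\varepsilon\in(0,1/4]$. For a class of designs, the minimax accuracy is the infimum of all $\rho$ for which some design in the class and some estimator $\widehat\alpha$ satisfy

$$\sup_{f_0\in\mathcal F,\ \alpha_0\in\mathcal S^{d-1}}P(\|\widehat\alpha-\alpha_0\|>\rho)\le\varepsilon .$$

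We denote it by $R_{\rm fix}(n,m)$, $R_K(n,m)$ and $R_{\rm seq}(n,m)$ respectively.

The positive constants $c$, $C$, $m_0$, and those implicit in $\asymp$, depend only on $d,\varepsilon,\kappa,I$, the exponential family and, where relevant, $K$. They may change from line to line. We first record the limit set by identification alone.

PROPOSITION 1. *For any $m$ points in the unit ball, there are two pairs $(f,\alpha)$ and $(f',\alpha')$ in $\mathcal F\times\mathcal S^{d-1}$ that give the same means at these points and satisfy $\|\alpha-\alpha'\|\ge cm^{-2}$. If the points form a cubic grid with $k$ equally spaced levels per coordinate, so that $m=k^d$, the same holds with $cm^{-1/d}$.*

## 3 Minimax Rates

*3.1. Fixed Designs.*

THEOREM 1. *In the model (2.1)–(2.2), for all $m_0\le m\le n$,*

$$R_{\rm fix}(n,m)\asymp n^{-1/2}+(nm)^{-1/3}+m^{-2}.$$

The identification error $m^{-2}$ dominates for $m\le n^{1/5}$, and the parametric error dominates for $m\ge n^{1/2}$. Between these values the rate $(nm)^{-1/3}$ exceeds both.

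To attain the rate, we reduce the problem to estimating the shift between two parallel dose-response curves, as in a relative potency assay. We measure one curve on a grid of spacing $1/k$ and the other on a grid of spacing $(k+1)/k^2$, with $k\asymp m$. As on a vernier scale, the differences between the two grids have spacing $k^{-2}$. The estimator maximizes a cumulative sum of differences of responses, and uses neither $\kappa$ nor $I$. By Proposition 1, an equally spaced factorial design cannot do better than $m^{-1/d}$.

*3.2. Randomized Designs.* Put

$$\varrho(n,m)=m^{-2}\{\log(1+n^{1/2}m^{-5/2})\}^{-1/2}.$$

THEOREM 2. *In the model (2.1)–(2.2), for all $m_0\le m\le n$,*

$$R_1(n,m)\asymp n^{-1/2}+\varrho(n,m).$$

Randomization helps in two ways. For $m\ge n^{1/5}$ we have $\varrho(n,m)\asymp n^{-1/4}m^{-3/4}$. Here random positions average out the roughness of the link between points with nearby index values.

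For $m\le n^{1/5}$ the gain is logarithmic. A bounded function with slope at least $\kappa$ is nearly linear at most locations and scales. A vernier design with a random location and a random scale therefore permits interpolation. For fixed $m\ge m_0$, the index can then be estimated consistently, and the optimal rate is $(\log n)^{-1/2}$. This does not contradict Proposition 1, in which the two links depend on the realized design.

*3.3. Multi-Stage and Sequential Designs.* Put

$$\varrho_K(n,m)=n^{-1/2}+n^{-1/4}m^{-(K-1/4)}+m^{-2K}.$$

THEOREM 3. *Fix $K\ge2$. In the model (2.1)–(2.2), for all $m_0\le m\le n$,*

$$c(\log n)^{-4K}\varrho_K(n,m)\le R_K(n,m)\le C\varrho_K(n,m).$$

THEOREM 4. *In the model (2.1)–(2.2), for all $m_0\le m\le n$,*

$$c\{n^{-1/2}+(\log n)^{-Cm}\}\le R_{\rm seq}(n,m)\le C\{n^{-1/2}+(\log n)^{-cm}\}.$$

Bisection gains a constant factor with each new point. Theorem 4 shows that a power of $\log n$ can be gained per point, and no more. The following is immediate from the four theorems.

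COROLLARY 1. *Let $n\to\infty$ with $m_0\le m_n\le n$, and consider the property that the minimax accuracy is $O(n^{-1/2})$.*

1. *For fixed designs it holds if and only if $\liminf m_n/n^{1/2}>0$.*
2. *For randomized designs it holds if and only if $\liminf m_n/n^{1/3}>0$.*
3. *For $K$-stage designs with fixed $K\ge2$, it holds if $m_n\ge n^{1/(4K-1)}$ and fails if $m_n=o\{n^{1/(4K-1)}(\log n)^{-5}\}$.*
4. *For sequential designs it holds if $m_n\ge C\log n/\log\log n$ and fails if $m_n\le c\log n/\log\log n$.*

The upper bounds use only that the errors are conditionally independent and centred, with bounded variance. The lower bounds use only links with a fixed Lipschitz constant, so excluding jumps would not improve the rates.

## 4 Conclusions

Under (2.2), an unknown link need not cost anything in rate, even when each design point is replicated many times. The cost appears in the number of distinct points, and it depends strongly on how they are chosen. Randomization lowers the requirement from $n^{1/2}$ to $n^{1/3}$, and one interim look at the data lowers it to about $n^{1/7}$.

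We have not determined the constants or their dependence on $d$, and Theorem 3 leaves a logarithmic gap. The lower bounds apply to the maximum likelihood estimator, but the upper bounds are attained by other estimators. We do not claim that maximum likelihood attains them.

# Supplementary Material

A number is called dyadic if it equals $2^{-j}$ for an integer $j\ge0$. Dyadic intervals of length $h$ have the form $[ih,(i+1)h)$ with $i\in\mathbb Z$.

## A Upper Bounds

*A.1. Reduction to a Shift Problem.* Let $e$ range over the signed coordinate vectors $\pm e_1,\dots,\pm e_d$. Divide half of the observations equally among these points, and let $\widehat e$ be the one with the largest average response. Since $\max_e\alpha_0^Te\ge d^{-1/2}$, Eq. 2.2 and Chebyshev's inequality give $\alpha_0^T\widehat e\ge1/(2\sqrt d)$ with probability at least $1-C/n$.

Suppose that $\alpha_0^Te\ge1/(2\sqrt d)$ and $e_q\perp e$. For $|u|\le19$ and $0\le z\le1$, the point $\{ue+ze_q/(2\sqrt d)\}/20$ lies in the unit ball. Its mean response is $g(u+z\theta)$, where

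$$g(u)=f_0(u\,\alpha_0^Te/20),\qquad \theta=\theta_q=\frac{\alpha_0^Te_q}{2\sqrt d\,\alpha_0^Te}\in[-1,1].$$

The function $g:[-20,20]\to I$ has slope at least $\kappa'=\kappa/(40\sqrt d)$. The index is the normalization of $e+2\sqrt d\sum_q\theta_qe_q$, which is Lipschitz in $(\theta_q)$.

We run a procedure for $\theta$ in parallel for all pairs $(e,e_q)$, each with a fixed share of the budgets, and retain the results for $e=\widehat e$. It thus suffices to estimate $\theta$ with an arbitrarily small fixed error probability. Estimates of $\theta$ are truncated to $[-1,1]$.

*A.2. Three Procedures for the Shift.* In this subsection, $g$ has slope at least $\kappa'$ on $[-10,10]$, and $g(10)-g(-10)\le B$. A *reading* at $(u,z)$ returns $g(u+z\theta)$ plus an error. Given the positions, the errors are independent and centred, with variance at most $s^2$.

The first lemma is a simple version of the estimates of Dorronsoro (1985) and Jones (1990) on multiscale affine approximation.

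LEMMA 1. *For dyadic $h$, let $[y,y+h)$ be the dyadic interval containing $t$, and put*

$$e_h(t)=\left|\frac{g(t)-g(y)}{g(y+h)-g(y)}-\frac{t-y}{h}\right|.$$

*Then $\sum_h\int_{-2}^4e_h(t)^2\,dt\le12\log(B/\kappa')$.*

*Proof.* Let $M_h(t)=\{g(y+h)-g(y)\}/h$. On the two halves of $[y,y+h)$, the function $M_{h/2}$ takes the values $M_h(1\pm\lambda_h)$, for some $\lambda_h\in[0,1)$. Hence

$$\int\log M_{h/2}-\int\log M_h=\tfrac12\int\log(1-\lambda_h^2)\le-\tfrac12\int\lambda_h^2 .$$

Since $M_1\le B$ and $M_h\ge\kappa'$, we obtain $\sum_h\int\lambda_h^2\le12\log(B/\kappa')$.

Write $p_h$ and $q_h$ for the two ratios defining $e_h$. On the left half, $p_h=\frac12(1\pm\lambda_h)p_{h/2}$ and $q_h=\frac12q_{h/2}$. On the right half the same relations hold for $1-p$ and $1-q$. Thus $e_h\le(\lambda_h+e_{h/2})/2$. Convexity and iteration give $e_h^2\le\sum_{i\ge0}2^{-i-1}\lambda_{2^{-i}h}^2$. Sum over $h$ and integrate. ∎

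LEMMA 2. *Fix $\varepsilon'>0$. There is $C=C(\varepsilon',\kappa',B)$ such that, for every integer $k\ge1$ and every $s>0$, at most $Ck$ readings, placed in advance, estimate $\theta$ with probability at least $1-\varepsilon'$ to within*

(a) *$C\{sk^{-1/2}+(s/k)^{2/3}+k^{-2}\}$, using non-random positions;*

(b) *$Cs^{1/2}/k$ if $k^{-2}\le s\le k^{-1}$, using random positions;*

(c) *$Ck^{-2}\{\log(2/(sk^2))\}^{-1/2}$ if $s\le k^{-2}$, using random positions.*

*Proof of (a).* Take readings $Y_i$ at $(u_i,0)$ and $Y_j'$ at $(v_j,1)$, where

$$u_i=i(k+1)/k^2\quad(0\le i<k),\qquad v_j=j/k\quad(-k\le j<2k).$$

For an integer $l$ with $|l|\le k^2$, write $l=ak+i$ with $0\le i<k$, and put $j=i-a$. Then

$$u_i-v_j=l/k^2. \tag{A.1}$$

The mean of $D_l=Y_j'-Y_i$ has the sign of $\theta-l/k^2$ and modulus at least $\kappa'|\theta-l/k^2|$. Within a block of indices with the same $a$, the $D_l$ are independent.

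Let $\widehat L$ maximize $G(L)=\sum_{l\le L}D_l$ over $|L|\le k^2$. Put $\widehat\theta=\widehat L/k^2$ and $L^*=\lfloor k^2\theta\rfloor$. If $|L-L^*|\ge p\ge2$, then

$$E\{G(L)-G(L^*)\}\le-\kappa'p^2/(4k^2).$$

The range $|L-L^*|\le2p$ meets at most $C(1+p/k)$ blocks, each in at most $C\min(p,k)$ indices. Apply Doob's inequality in each block. The maximum modulus of the centred version of $G(L)-G(L^*)$ over this range then has second moment at most $Cs^2(p+p^2/k)$. Markov's inequality, summed over $p,2p,4p,\dots$, yields

$$P(|\widehat L-L^*|\ge p)\le Cs^2(k^4p^{-3}+k^3p^{-2}).$$

Take $p$ to be a large multiple of $1+(sk^2)^{2/3}+sk^{3/2}$.

*A pilot estimator.* Apply (a) with a large constant multiple of $k$. This gives $\widetilde\theta$ such that

$$|\widetilde\theta-\theta|\le\max(s,k^{-2})$$

with probability at least $1-\varepsilon'/2$. In (b) and (c) we condition on such a pilot. All other readings are independent of it, and their positions do not depend on it.

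*Proof of (b).* Draw $A$ uniformly from $[0,1]$. For $0\le i<k$, define the disjoint cells $Q_i=[A+i/k,A+i/k+s)$. Let $Q_i^+$ be the closed interval obtained by extending $Q_i$ by $2s$ on each side, and let $\Delta_i$ be the increment of $g$ across $Q_i^+$. Averaging over $A$ gives $E\Delta_i\le5Bs$.

Estimate $\Delta_i$ by two readings with $z=0$ at the endpoints of $Q_i^+$. Call $i$ *kept* if this estimate has modulus at most $Ms$. By Markov's inequality, for a large constant $M$, at least $k/2$ indices are kept with probability at least $1-\varepsilon'/4$. Moreover,

$$E(\Delta_i^2\,1\{i\text{ kept}\})\le Cs^2. \tag{A.2}$$

Take a reading $Y_i$ with $z=0$ at an independent uniform point of each $Q_i$. Take readings $Y_1',\dots,Y_k'$ at $(V_j,1)$, where the $V_j$ are independent and uniform on $[-1,3]$. Let $\widehat\theta$ minimize $|T|$ over $\Theta=[\widetilde\theta-s,\widetilde\theta+s]\cap[-1,1]$, where

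$$T=\sum_{j=1}^kT_j,\qquad T_j(\vartheta)=\sum_{i\text{ kept}}(Y_j'-Y_i)1\{V_j+\vartheta\in Q_i\}.$$

Given everything except the pairs $(V_j,Y_j')$, the mean of $T(\vartheta)$ is

$$\overline T(\vartheta)=\frac k4\sum_{i\text{ kept}}\int_{Q_i}\{g(t+\theta-\vartheta)-Y_i\}\,dt .$$

When at least $k/2$ indices are kept,

$$|\overline T(\vartheta)-\overline T(\theta)|\ge\kappa'k^2s|\vartheta-\theta|/8. \tag{A.3}$$

Given $A$ and the endpoint readings, the integrals in $\overline T(\theta)$ are independent and centred, with variances at most $s^2(\Delta_i^2+s^2)$. By Eq. A.2, $E\overline T(\theta)^2\le Ck^3s^4\le Ck^2s^3$.

Next, $V_j+\Theta$ meets at most three cells. On $\Theta$, therefore, $T_j$ is a sum of six functions of the form $w1\{\vartheta\ge b\}$. Symmetrize conditionally, order each of the six resulting sums by its values of $b$, and apply Doob's inequality. This gives

$$E\sup_\Theta|T-\overline T|^2\le C\sum_{i,j}E\big[(Y_j'-Y_i)^2\,1\{i\text{ kept},\ (V_j+\Theta)\cap Q_i\ne\emptyset\}\big].$$

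The intersection is nonempty with conditional probability at most $s$, and in that case $V_j+\theta\in Q_i^+$. By Eq. A.2, the right side is at most $Ck^2s^3$.

Finally, $|T(\widehat\theta)|\le|T(\theta)|$ implies

$$|\overline T(\widehat\theta)-\overline T(\theta)|\le2\sup_\Theta|T-\overline T|+2|\overline T(\theta)|.$$

With probability at least $1-\varepsilon'/4$, this is at most $Cks^{3/2}$. Now use Eq. A.3.

*Proof of (c).* Let $J$ be the number of dyadic numbers in $(s/2,k^{-2}]$, so that $J\ge c\log(2/(sk^2))$. Draw $h$ uniformly among them, draw $U$ uniformly from $[0,1]$, and put $z=k^2h$. Take readings at all $(U+zv_j,z)$. Also take readings at all $(y,0)$ with $y\in h\mathbb Z$ within $3h$ of some $U+zu_i$.

Let $(i,j)$ correspond to $l=\lfloor k^2\widetilde\theta\rfloor$ in Eq. A.1. The reading $Y'$ at $(U+zv_j,z)$ has mean $g(t)$, where

$$t=U+z(v_j+\theta),\qquad |t-U-zu_i|=z|\theta-l/k^2|\le2h .$$

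The at most seven points $y$ associated with $i$ thus include both endpoints of the dyadic interval of length $h$ containing $t$. Let $\widehat g$ interpolate their readings linearly, and let $\overline g$ interpolate their means. Let $\widehat t$ minimize $|\widehat g-Y'|$, and set $\widehat\theta=(\widehat t-U)/z-v_j$.

There is a point $t^*$ with $\overline g(t^*)=g(t)$ and $|t^*-t|=he_h(t)$. If $Z$ is the largest absolute error of these at most eight readings, then $|\overline g(\widehat t)-g(t)|\le4Z$. Since $\overline g$ has slope at least $\kappa'$,

$$|\widehat\theta-\theta|\le k^{-2}\{e_h(t)+4Z/(\kappa'h)\}.$$

Given $h$, the variable $t$ is uniform on a unit subinterval of $[-2,4]$. Lemma 1 gives $Ee_h(t)^2\le C/J$. Also

$$E(Z/h)^2\le8s^2J^{-1}\sum_{h>s/2}h^{-2}\le C/J .$$

Markov's inequality completes the proof. ∎

*A.3. Upper Bounds in Theorems 1 and 2.* Form each reading by averaging an equal share of the observations. We may then take $s^2=Ck/n$. For Theorem 1, apply Lemma 2(a) with $k=\lfloor cm\rfloor$.

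For Theorem 2, take $k=\lfloor c\min(m,n^{1/3})\rfloor$ with $c$ small enough that $s\le1/k$. Whichever of (b) and (c) applies gives accuracy $C\varrho(n,k)$. This has order $\varrho(n,m)$ if $m\le n^{1/3}$, and order $n^{-1/2}$ otherwise. ∎

*A.4. Upper Bound in Theorem 3.* Suppose that earlier stages have given $|\widetilde\theta-\theta|\le w\le1$. Draw $U$ uniformly from $[0,1]$ and put

$$g_w(u)=g(U+wu)/w,\qquad \theta'=(\theta-\widetilde\theta)/w. \tag{A.4}$$

An observation at $(U+wu-z\widetilde\theta,z)$, divided by $w$, has mean $g_w(u+z\theta')$ and variance at most $Cw^{-2}$. The function $g_w$ has slope at least $\kappa'$, and $E\{g_w(10)-g_w(-10)\}\le20|I|$. Outside an event of arbitrarily small probability, Lemma 2 therefore applies to $g_w$ with a constant $B$.

Use the procedure for Theorem 2 with $nw^2$ in place of $n$ in the choice of $k$ and $s$. If this gives $k=0$, then $w\le Cn^{-1/2}$ and we keep $\widetilde\theta$. In either case one stage attains accuracy

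$$C(n^{-1/2}+w^{1/2}n^{-1/4}m^{-3/4}+wm^{-2}). \tag{A.5}$$

Start from $w_0=1$, and let $w_j\le1$ be the accuracy after $j$ stages. With $X_j=n^{1/2}m^{-2j}$, we claim that

$$n^{1/2}w_j\le C(1+X_j^{1/2}m^{1/4}+X_j).$$

This holds for $j=0$. Its right side is at most $C(X_j+m^{1/2})$, and inserting this bound in Eq. A.5 gives the claim for $j+1$. The case $j=K$ is the required bound. ∎

*A.5. Upper Bound in Theorem 4.* We may assume that $n$ is large. We may also assume that $m\le\log n$, since the claimed bound is already $O(n^{-1/2})$ at $m=\lfloor\log n\rfloor$.

A *comparison at* $\vartheta$ reports the sign of the difference between readings at $(-\vartheta,1)$ and $(0,0)$. It differs from the sign of $\theta-\vartheta$ with probability at most $Cs^2/(\theta-\vartheta)^2$. We maintain an interval with centre $\widetilde\theta$ and half-width $w$, initially $[-1,1]$.

In the first phase, every reading has $s^2\le C(\log n)/n$. Perform $T=\lfloor cm\rfloor$ rounds, stopping early if

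$$w\le w_*=n^{-1/2}\exp\sqrt{\log n}.$$

In a round, apply Lemma 2(c) with $k=1$ to the rescaled problem in Eq. A.4. Since $\log(w/s)\ge c\sqrt{\log n}$, this gives a candidate $\vartheta$ that is within $\gamma w$ of $\theta$ with probability at least $3/4$, where $\gamma=C(\log n)^{-1/4}$. Make comparisons at $\vartheta\pm2\gamma w$. If both point towards $\vartheta$, replace $(\widetilde\theta,w)$ by $(\vartheta,3\gamma w)$. Otherwise leave the interval unchanged.

A comparison at distance at least $\gamma w$ from $\theta$ errs with probability at most $\exp(-\sqrt{\log n})$. With probability tending to one no such error occurs, and then the interval always contains $\theta$. While it does, each round shrinks it with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, outside a further event of probability $e^{-T/8}$ the phase ends with

$$w\le\max\{w_*,(3\gamma)^{T/4}\}\le\max\{w_*,(\log n)^{-cm}\}.$$

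The probability $e^{-T/8}$ is small when $m_0$ is large. If $(\log n)^{-cm}\ge w_*$, we are done.

Otherwise $m\ge c\log n/\log\log n$, and we can afford $O(\sqrt{\log n})$ further comparisons. Compare at the current midpoint, using $\lceil n^{1/2}/w\rceil$ observations per reading, and discard the outer quarter of the interval on the side ruled out. This loses $\theta$ with probability at most $C/(n^{1/2}w)$. Repeat until $w\le Mn^{-1/2}$. The half-widths form a geometric sequence, so the total error probability is at most $C/M$ and at most $Cn/M+O(\sqrt{\log n})$ observations are used. Choose $M$ large. ∎

## B Lower Bounds

*B.1. Preliminaries.* On $I$, the Kullback–Leibler divergence between $P_\mu$ and $P_{\mu'}$ is at most $C(\mu-\mu')^2$. The score $(Y-\mu)/\mathrm{Var}_\mu(Y)$ is centred and has a uniformly bounded exponential moment.

Fix $\kappa_1\in(\kappa,|I|/2)$, and let $\mu_*$ be the midpoint of $I$. Choose $\eta\in(0,1/10]$ with $\kappa_1/(1+\eta)\ge\kappa$ and $\kappa_1(1+10\eta)\le|I|/2$. Call $F:\mathbb R\to\mathbb R$ *admissible* if $F-\mathrm{id}$ is $\eta$-Lipschitz and bounded by $10\eta$. The link $\mu_*+\kappa_1F^{-1}$ then belongs to $\mathcal F$.

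We use only these links, and the indices $\alpha_\theta=(\cos\theta,\sin\theta,0,\dots,0)^T$. Angles are taken modulo $2\pi$. Projecting onto this circle turns $\widehat\alpha$ into an estimator $\widehat\theta$ with $|\widehat\theta-\theta|\le\pi\|\widehat\alpha-\alpha_\theta\|$.

For design points $x_i$, write

$$t_i=\alpha_\theta^Tx_i,\qquad z_i=dt_i/d\theta,\qquad t_{ij}=t_i-t_j,\qquad z_{ij}=z_i-z_j .$$

Then $t_{ij}=b_{ij}\sin(\theta-\theta_{ij})$ for some $\theta_{ij}$ and $b_{ij}$, with $|z_{ij}|\le b_{ij}\le2$. For any function $\chi\ge0$,

$$\int_0^{2\pi}|z_{ij}|\,\chi(|t_{ij}|)\,d\theta=4\int_0^{b_{ij}}\chi(t)\,dt. \tag{B.1}$$

Suppose two parameter values have angles $\delta$ apart and data distributions whose divergence is below a small constant. Pinsker's inequality and the two-point argument then bound the accuracy below by $c\delta$. For $F=\mathrm{id}$, the chain rule bounds the divergence by $Cn\delta^2$ under any sequential design. This gives the term $n^{-1/2}$ in all four theorems.

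*B.2. Proposition 1 and the Lower Bound in Theorem 1.* Fix a design with $n_i$ replicates at $x_i$, and let $\delta\le\eta$. Call $i$ *bad* at $\theta$ if $\eta|t_{ij}|<\delta b_{ij}$ for some $j$. For uniform $\theta$, this has probability at most $m\delta/\eta$.

Put $d_i=t_i(\theta+\delta)-t_i(\theta)$, so that $|d_i|\le\delta$. If neither $i$ nor $j$ is bad, then $|d_i-d_j|\le\delta b_{ij}\le\eta|t_{ij}|$. By Lipschitz extension and truncation, there is an admissible $F$ with $|F-\mathrm{id}|\le\delta$ and $F(t_i(\theta))=t_i(\theta+\delta)$ for every $i$ that is not bad.

The means under $(\mathrm{id},\theta)$ and $(F,\theta+\delta)$ agree at these points, and differ by at most $2\kappa_1\delta$ at the others. The divergence is thus at most $C\delta^2\sum_in_i1\{i\text{ bad}\}$. Its average over $\theta$ is at most $Cnm\delta^3$. Taking $\delta=c(nm)^{-1/3}$ gives the middle term of Theorem 1.

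For $\delta=\eta/(2m^2)$, some $\theta$ has no bad index, and the two mean vectors coincide. This proves the first part of Proposition 1 and completes the proof of Theorem 1.

For the grid, the first two coordinates of $x_i-x_j$ are proportional to integers $(p,q)$ with $|p|,|q|<k$. At $\theta=1/(4k)$, considering $p=0$ and $p\ne0$ separately gives $|t_{ij}|\ge b_{ij}/(8k)$. No index is then bad for $\delta=\eta/(8k)$. ∎

*B.3. An Integration by Parts.* Against randomized designs, the link must be chosen without knowing the design. Let $\theta$ be uniform. Let $F$ be an admissible function of finitely many independent variables $\xi_\nu$, each with density $\varphi$, and put $\psi=\varphi'/\varphi$.

The data $D$ include the external randomness, so the design points are functions of $D$. Let $L(\theta,\xi;D)$ be the product of the densities of the responses. With respect to a measure that does not depend on $\theta$, the density of $D$ given $\theta$ is $p_\theta(D)=E_\xi L$.

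Put $y_i=F^{-1}(t_i)$ and $\partial_\nu=\partial/\partial\xi_\nu$. Almost everywhere,

$$\partial_\theta y_i=z_i/F'(y_i),\qquad \partial_\nu y_i=-(\partial_\nu F)(y_i)/F'(y_i).$$

Let $v_\nu(\theta,\xi,D)$ be smooth in its own coordinate $\xi_\nu$. Adding the identities $\int\partial_\nu\{v_\nu L\varphi(\xi_\nu)\}\,d\xi_\nu=0$ to the derivative of $p_\theta$ gives $\partial_\theta p_\theta(D)=E_\xi(SL)$, where

$$S=\kappa_1\sum_i\frac{z_i-W(y_i)}{F'(y_i)}\,T_i+\sum_\nu\{\partial_\nu v_\nu+v_\nu\psi(\xi_\nu)\},\qquad W=\sum_\nu v_\nu\,\partial_\nu F. \tag{B.2}$$

Here $T_i$ is the sum of the scores of the observations at $x_i$. Consequently, for any measurable set $\mathcal G$ of pairs $(\theta,D)$,

$$\frac1{2\pi}\iint_{\mathcal G}|\partial_\theta p_\theta(D)|\,d\theta\,dD\le E(|S|1_{\mathcal G}). \tag{B.3}$$

These operations are justified for both priors below. In each, $F$ is piecewise linear and $y_i$ is almost surely not a knot. For fixed $D$, the function $L$ is bounded and Lipschitz, and $v_\nu$ and $\partial_\nu v_\nu$ grow at most polynomially.

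We shall choose $v$ so that $W(y_i)$ is close to $z_i$. The link then moves with the projected design points and conceals the change in $\theta$.

*B.4. Lower Bound in Theorem 2.*

**Step 1: the prior.** Let $h$ be the largest dyadic number not exceeding $(m/n)^{1/2}/36$. Put $h_1=\max(h,m^{-2})$, and let $J$ be the number of dyadic numbers in $[h,h_1]$. For dyadic $\ell\in[h,1]$, set

$$a_\ell=J^{-1/2}\min\{1,(h_1/\ell)^{1/4}\},\qquad\text{so that}\quad\sum_\ell a_\ell^2\le5 .$$

Attach independent standard normal variables $\xi_Q$ to the dyadic intervals $Q\subset[-4,4)$ of these lengths. Let $U$ be independent and uniform on $[0,\eta]$, and define

$$G(y)=\sum_{Q\ni y}a_{|Q|}\xi_Q,\qquad F(y)=y+U+\frac\eta2\int_{-4}^y\arctan G(u)\,du .$$

This $F$ is admissible. We apply Section B.3 for each value of $U$ and then average over $U$.

The function $\partial_QF$ is zero to the left of $Q$ and increases across $Q$. To the right of $Q$ it equals

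$$A_Q=\frac\eta2\,a_{|Q|}\int_Q(1+G^2)^{-1}.$$

Differentiation gives $|\partial_QA_Q|\le A_Q$. By Jensen's inequality and $\mathrm{Var}\,G(y)\le5$,

$$E\{(1+|\xi_Q|)^2A_Q^{-2}\}\le C(a_\ell\ell)^{-2},\qquad \ell=|Q|. \tag{B.4}$$

**Step 2: the choice of $v$.** Condition on $\theta$ and the design, which are independent of $(\xi,U)$. By a fixed rule, choose a maximal subset $r_1<\dots<r_P$ of the $t_i$ with mutual distances at least $12h$. Let $\zeta_1,\dots,\zeta_P$ be the corresponding values of $z_i$, and put $r_0=-2$ and $\zeta_0=0$.

Let $\gamma_p=r_p-r_{p-1}$, and let $\ell_p\ge h$ be the largest dyadic number not exceeding $\gamma_p/12$. For the $p$th gap, *select* the dyadic interval $Q=[y,y+\ell_p)$ such that

$$F(y-\ell_p)<r_{p-1}+\gamma_p/3\le F(y). \tag{B.5}$$

Since $F'\le2$, the image $F(Q)$ lies in the middle third of the gap. In particular, the selected intervals are disjoint and lie in $[-4,4)$. Set $v_Q=(\zeta_p-\zeta_{p-1})/A_Q$ if $Q$ is selected for gap $p$, and $v_Q=0$ if $Q$ is not selected. The event in Eq. B.5 does not involve $\xi_Q$, so $v_Q$ is smooth in $\xi_Q$.

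The function $W\circ F^{-1}$ equals $\zeta_{p-1}$ on the first third of gap $p$, equals $\zeta_p$ on the last third, and is monotone in between. It equals $\zeta_P$ beyond $r_P$.

Every $t_i$ is within $12h$ of some $r_p$ with $p\ge1$. If $t_i$ lies beyond $r_P$, or in a gap of length at least $36h$, then $W(y_i)=\zeta_p$ for the nearest such $r_p$. Otherwise both ends of its gap are projected design points within $36h$ of $t_i$. In either case,

$$\{z_i-W(y_i)\}^2\le\sum_jz_{ij}^2\,1\{|t_{ij}|\le36h\}. \tag{B.6}$$

**Step 3: the second moment of $S$.** The terms $X_Q=\partial_Qv_Q-\xi_Qv_Q$ are orthogonal. Indeed, distinct overlapping intervals are never both selected. If $Q$ lies to the left of $Q'$, then $X_Q$ does not involve $\xi_{Q'}$, while $X_{Q'}$ integrates to zero in $\xi_{Q'}$.

We have $|X_Q|\le|v_Q|(1+|\xi_Q|)$. Given $\xi$, the event in Eq. B.5 has probability at most $2\ell_p/\eta$ over $U$. There are $8/\ell_p$ intervals of length $\ell_p$. Hence Eq. B.4 yields

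$$E\Big(\sum_QX_Q\Big)^2\le C\sum_p\frac{(\zeta_p-\zeta_{p-1})^2}{(a_{\ell_p}\ell_p)^2}.$$

Given also $(\xi,U)$, the $T_i$ are independent and centred, with variances at most $Cn_i$. Combining these facts with Eq. B.6 gives

$$E(S^2\mid\theta,\text{design})\le CJh_1^{-1/2}+C\sum_{i,j}z_{ij}^2\Big[n_i1\{|t_{ij}|\le36h\}+J\big(t_{ij}^{-2}+h_1^{-1/2}|t_{ij}|^{-3/2}\big)1\{|t_{ij}|\ge h\}\Big]. \tag{B.7}$$

The first term comes from the gap $p=1$. We now average over $\theta$, writing $x=n^{1/2}m^{-5/2}$.

Suppose first that $h\ge m^{-2}$. Then $J=1$, $h_1=h$ and $x\le1$. Let $\mathcal G$ be the whole space. By Eq. B.1,

$$ES^2\le C(nmh+m^2/h)\le Cm^4x\le C\varrho(n,m)^{-2}.$$

Suppose next that $h<m^{-2}$. Then $x>1/72$ and $J\le C\log(1+x)$. For a small constant $\beta>0$, let

$$\mathcal G=\{|t_{ij}|\ge\beta b_{ij}m^{-2}\text{ for all }i,j\}.$$

On $\mathcal G$, the first indicator in Eq. B.7 vanishes unless $b_{ij}\le36hm^2/\beta$. By Eq. B.1 and $|z_{ij}|\le b_{ij}$, its total contribution is at most $C_\beta nm^3h^2\le C_\beta m^4$. The other term contributes, for each pair with $b_{ij}>0$, at most

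$$CJb_{ij}\int_{\beta b_{ij}/m^2}^\infty(t^{-2}+mt^{-3/2})\,dt\le C_\beta Jm^2 .$$

Thus in both cases $E(S^21_{\mathcal G})\le C_\beta\varrho(n,m)^{-2}$.

**Step 4: conclusion.** Put $\delta=c\varrho(n,m)$. Let $\mathcal B$ be the event that $(\vartheta,D)\notin\mathcal G$ for some $\vartheta\in[\theta,\theta+3\delta]$. In the first case $\mathcal B$ is empty. In the second, $P(\mathcal B)\le C(\beta+m^2\delta)$ and $\varrho(n,m)\le Cm^{-2}$.

Outside $\mathcal B$, bound $p_\theta(D)-p_{\theta+3\delta}(D)$ by the integral of $|\partial_\vartheta p_\vartheta(D)|$ over $[\theta,\theta+3\delta]$. By Eq. B.3, every estimator satisfies

$$P(|\theta-\widehat\theta|\le\delta)\le P(|\theta-3\delta-\widehat\theta|\le\delta)+P(\mathcal B)+3\delta E(|S|1_{\mathcal G}).$$

The two events involving $\widehat\theta$ are disjoint. Choose $\beta$, and then $c$, so small that the last two terms sum to less than $1/2$. Then $P(|\theta-\widehat\theta|\le\delta)<3/4$, which proves the bound. ∎

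*B.5. Lower Bounds in Theorems 3 and 4.* Let $D_k$ denote the data after $k$ stages, with $D_0$ the external randomness. For a sequential design, let stage $k$ begin when the $k$th distinct point is first used. There are then at most $m$ stages. For both kinds of design, $D_{k-1}$ determines the points used in the first $k$ stages.

Define the Shtarkov (1987) integrals

$$M_k=\int\sup_\theta p_\theta(D_k)\,dD_k\ge1,\qquad M_0=1 .$$

For every function $\Phi\ge0$,

$$E\Phi(\theta,D_k)\le M_k\sup_{D_k}\frac1{2\pi}\int\Phi(\theta,D_k)\,d\theta. \tag{B.8}$$

In particular $P(|\widehat\theta(D_k)-\theta|\le\delta)\le M_k\delta/\pi$, so the accuracy after $k$ stages is at least $c/M_k$. The supremum of a function on the circle is at most its average plus its total variation. Applying Eq. B.3 to $D_k$ therefore gives

$$M_k\le1+2\pi E|S|. \tag{B.9}$$

**Step 1: the prior.** Let $h_0$ be the largest dyadic number not exceeding $1/n$. Let $J\asymp\log n$ now be the number of dyadic levels $\ell\in[h_0,1]$. A *node* $\nu$ consists of a level $\ell_\nu$ and a point $y_\nu\in\ell_\nu\mathbb Z\cap[-2,2]$. Put

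$$\Lambda_\nu(y)=(1-|y-y_\nu|/\ell_\nu)_+,\qquad F(y)=y+a\sum_\nu\ell_\nu\xi_\nu\Lambda_\nu(y),\qquad a=\frac{\eta}{2J}.$$

The $\xi_\nu$ have density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. This $F$ is admissible, and $P(|\psi(\xi_\nu)|>u)\le Ce^{-c\sqrt u}$. At each level the $\Lambda_\nu$ sum to one on $[-2,2]$, an interval that contains every $y_i$.

Call $\nu'$ an *ancestor* of $\nu$ if $\ell_{\nu'}>\ell_\nu$ and $\Lambda_{\nu'}(y_\nu)>0$. Let $\tau_\nu$ be the value of $F(y_\nu)$ computed with only the ancestors of $\nu$ in the sum. Then $|\tau_\nu-F(y_\nu)|\le\eta\ell_\nu$.

Say that $\nu$ is *attached* to $i$ if $|\tau_\nu-t_i|\le4\ell_\nu$. The slopes of $F$ lie in $[1-\eta,1+\eta]$, which gives three properties.

(N1) If $\Lambda_\nu(y_i)>0$, then $\nu$ is attached to $i$.

(N2) If $\nu$ is attached to $i$, so is each ancestor $\nu'$. This holds because $|\tau_{\nu'}-\tau_\nu|\le2\ell_{\nu'}$ and $4\ell_\nu\le2\ell_{\nu'}$.

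(N3) At each level, at most $C$ nodes are attached to $i$.

**Step 2: the choice of $v$.** In the applications below, the points and observations of some initial stages will be declared *old*. A node is old if it is attached to an old point.

Let $\zeta_\nu=z_j$, where $j$ minimizes $|\tau_\nu-t_j|$ over the old points if $\nu$ is old, and over all points otherwise. Ties are broken by label. Put

$$w_\nu=\zeta_\nu-\sum_{\nu':\,\ell_{\nu'}=2\ell_\nu}\zeta_{\nu'}\Lambda_{\nu'}(y_\nu).$$

Linear interpolation at one level reproduces the piecewise linear functions of the preceding level. Hence, on $[-2,2]$,

$$\sum_{\ell_\nu\ge\ell}w_\nu\Lambda_\nu=\sum_{\ell_\nu=\ell}\zeta_\nu\Lambda_\nu. \tag{B.10}$$

Let $h$ now be the largest dyadic number not exceeding $(m/n)^{1/2}$. Set $v_\nu=w_\nu/(a\ell_\nu)$ if $\nu$ is old, or if $\ell_\nu\ge h$ and $\nu$ is attached to some point. Otherwise set $v_\nu=0$. For fixed $(\theta,D)$, the function $v_\nu$ involves only coordinates at strictly coarser levels, so $\partial_\nu v_\nu=0$.

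Let $\Delta_i(r)=\max\{|z_{ij}|:|t_{ij}|\le r\}$. For old $i$, let $\Delta_i^o(r)$ be the same maximum over old $j$. If $\nu$ is attached to $i$, then the definition of $\zeta_\nu$ and (N2) give

$$|\zeta_\nu-z_i|\le\Delta_i(8\ell_\nu),\qquad |w_\nu|\le2\Delta_i(16\ell_\nu)\quad\text{if }\ell_\nu<1. \tag{B.11}$$

Both bounds hold with $\Delta_i^o$ when $i$ is old. The five nodes of level $1$ have $|w_\nu|\le1$. From (N1), Eq. B.10 and Eq. B.11,

$$|z_i-W(y_i)|\le\Delta_i^o(8h_0)\ \text{ for old }i,\qquad |z_i-W(y_i)|\le2J\Delta_i(16h)\ \text{ for all }i. \tag{B.12}$$

**Step 3: the old terms.** Let $S_o$ be the part of Eq. B.2 contributed by old nodes and old observations. Put

$$\Gamma=\sum_\ell\ell^{-1}\sum_{i,j\text{ old}}|z_{ij}|\,1\{|t_{ij}|\le16\ell\}\le8n^3 .$$

Let $\Psi$ be the largest modulus among the $\psi(\xi_\nu)$ and the scores of the individual observations. By (N3) and Eq. B.11, $\sum_{\nu\text{ old}}|v_\nu|\le CJ(1+\Gamma)$. Also $\Delta_i^o(8h_0)\le\Gamma/n$. It follows that

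$$|S_o|\le CJ\Psi(1+\Gamma).$$

There are $O(n)$ nodes and at most $n$ observations, so $P(\Psi>u)\le Cne^{-c\sqrt u}$. Splitting according to whether $\Psi$ exceeds a large multiple of $J^2$ gives $E|S_o|\le CJ^3(1+E\Gamma)$.

If $D_j$ determines the old points, then Eq. B.1 and Eq. B.8 give $E\Gamma\le CJm^2M_j$. Therefore

$$E|S_o|\le CJ^4m^2M_j. \tag{B.13}$$

Apply this to $D_k$, declaring all its points and observations old. Then $S=S_o$ and $j=k-1$. By Eq. B.9 and induction,

$$M_k\le(CJ^4m^2)^k, \tag{B.14}$$

where $C$ does not depend on $k$.

Taking $k=m$ gives $R_{\rm seq}(n,m)\ge c(\log n)^{-Cm}$ for $m\le\log n$. For larger $m$, the lower bound $cn^{-1/2}$ already dominates. This proves Theorem 4.

**Step 4: the last stage.** Consider a $K$-stage design, and declare the first $K-1$ stages old. Their points are determined by $D_{K-2}$, so Eq. B.13 holds with $j=K-2$.

We claim that the coordinates of the nodes that are not old retain their prior law, given $\theta$, $D_{K-1}$, the set of old nodes and the coordinates of those nodes. To see this, fix $(\theta,D_{K-1})$ and alter only the coordinates of nodes that are not old.

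By (N2), every old node keeps its value of $\tau_\nu$ and remains old. Suppose another node became old, and take one at the coarsest possible level. By (N2) its ancestors are old after the alteration, and hence were old before it. Its value of $\tau_\nu$ has therefore not changed, which is a contradiction. By (N1), $y_i$ is also unchanged for every old $i$.

Thus, for each set $\mathcal O$ of nodes, the function

$$1\{\text{the set of old nodes is }\mathcal O\}\,L(\theta,\xi;D_{K-1})$$

depends on $\xi$ only through $(\xi_\nu)_{\nu\in\mathcal O}$. Bayes' formula proves the claim.

The design of the last stage is a function of $D_{K-1}$. Ordered from coarse to fine levels, the terms $v_\nu\psi(\xi_\nu)$ with $\nu$ not old are therefore martingale differences under this conditional law. By (N3), Eq. B.11, Eq. B.1 and Eq. B.8, their sum has second moment at most

$$CJ^2\,E\Big\{1+\sum_{\ell\ge h}\ell^{-2}\sum_i\Delta_i(16\ell)^2\Big\}\le CJ^2M_{K-1}\,m^2/h .$$

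Let $n_i$ be the number of last-stage observations at $x_i$. Their scores are independent and centred given $(\theta,\xi,D_{K-1})$. By Eq. B.12, Eq. B.1 and Eq. B.8, their contribution to $S$ has second moment at most

$$CJ^2\,E\sum_in_i\Delta_i(16h)^2\le CJ^2M_{K-1}\,nmh .$$

Both $m^2/h$ and $nmh$ have order $n^{1/2}m^{3/2}$. Combining these bounds with Eq. B.9, Eq. B.13 and Eq. B.14 gives

$$M_K\le CJ^{4K}\min\{m^{2K},\ m^{2K-2}+n^{1/4}m^{K-1/4}\}.$$

Since $R_K(n,m)\ge c/M_K$, this yields the term $m^{-2K}$ in Theorem 3. It also yields the middle term whenever $m^{2K-2}\le n^{1/4}m^{K-1/4}$. In the remaining case $m^{K-1/4}>n^{1/4}$, so the middle term is below $n^{-1/2}$ and Section B.1 applies. ∎

## References

- BALABDAOUI, F., DUROT, C. and JANKOWSKI, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25**, 3276–3310.
- BALABDAOUI, F., DUROT, C. and JANKOWSKI, H. (2021). Behaviour of the monotone single index model under repeated measurements. *Sankhyā A*, doi:10.1007/s13171-021-00250-7.
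- BALABDAOUI, F., GROENEBOOM, P. and HENDRICKX, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* **46**, 517–544.
- COVER, T.M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.* **15**, 434–439.
- DORRONSORO, J.R. (1985). A characterization of potential spaces. *Proc. Am. Math. Soc.* **95**, 21–31.
- GILL, R.D. and LEVIT, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.
- JONES, P.W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.* **102**, 1–15.
- KHAN, S., KOMAROVA, T. and NEKIPELOV, D. (2026). Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200.
- MAYER, S., ULLRICH, T. and VYBÍRAL, J. (2015). Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* **42**, 231–264.
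- PAN, Z., XIA, Y. and CHAN, C.S. (2026). When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055.
- SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Stat.* **48**, 3589–3618.
- SHERMAN, R.P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61**, 123–137.
- SHTARKOV, Y.M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23**, 175–186.
- WANG, L., BROWN, L.D., CAI, T.T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Stat.* **36**, 646–664.
- WU, C.F.J. (1981). On the robustness and efficiency of some randomized designs. *Ann. Stat.* **9**, 1168–1177.
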